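\documentclass[a4paper]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\bsym}{\vec{b}_{\mathrm{sym}}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ran}{ran}

\calclayout

\begin{document}

\title[Extended Krylov decoding as a change of mask]{A short proof of the error bound for extended Krylov decoding by homogeneous diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 65F60, secondary 94A08}

\keywords{Extended Krylov subspace method, matrix exponential, inpainting, orthogonal projector}


\begin{abstract}
Grimm and Liang decode compressed images by solving a masked discrete heat equation in an extended Krylov subspace with one repeated positive pole. We give a short, self-contained proof of their error bound, with the same constant and for the same range of parameters. As in their theorem, exact arithmetic is assumed. The Krylov approximation is the exact solution of the same heat equation with the mask replaced by a smaller orthogonal projector, so one estimate covers both the solution and its approximation. The same observation bounds the discrete gradient of the error independently of the time, if the pole is scaled with the time as in their method.
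\end{abstract}

\maketitle

\section{Introduction}\label{intro}

An image can be compressed by keeping a few of its pixels, for instance those next to edges, and letting the decoder fill the gaps by diffusion (cf.~\cite{MBWF11}). With homogeneous diffusion, the decoder has to solve
\begin{equation}\label{ode}
  \vec{y}'=A\vec{y}, \qquad \vec{y}(0)=\vec{b},
\end{equation}
up to a large time $t$. The vector $\vec{b}\neq\vec{0}$ holds the stored grey values and is zero elsewhere. The matrix $A$ is the discrete Laplacian with the rows of the stored pixels set to zero.

For $t>0$, $\gamma>0$ and $m\geq 2$, Grimm and Liang~\cite{GL} approximate $e^{tA}\vec{b}$ in the extended Krylov subspace (cf.~\cite{DK98})
\begin{equation}\label{space}
  \mathcal{E}_m=\spn\{\vec{b},\,A\vec{b},\,(\gamma I-tA)^{-1}\vec{b},\ldots,(\gamma I-tA)^{-(m-2)}\vec{b}\}.
\end{equation}
If the columns of $V_m$ are an orthonormal basis of $\mathcal{E}_m$ that begins with $\vec{b}/\|\vec{b}\|$, their approximation is
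\begin{equation}\label{kryapprox}
  \vec{f}_m=\|\vec{b}\|V_me^{tS_m}\vec{e}_1, \qquad S_m=V_m^TAV_m.
\end{equation}
Their main result, \cite[Theorem~2]{GL}, is the Euclidean norm bound
\[
  \|e^{tA}\vec{b}-\vec{f}_m\|\leq 2tE_m(\gamma)\|A\vec{b}\|.
\]
Here $E_m(\gamma)$, defined in \eqref{Em} below, is an error of best rational approximation to $\varphi_1(z)=(e^z-1)/z$ on $(-\infty,0]$. It is independent of the picture and of $t$.

Such bounds are usually derived from the exactness of a Krylov method on a class of functions, followed by the triangle inequality. This argument is classical for polynomial Krylov subspaces (cf.~\cite{Saad92}) and for rational ones (cf.~\cite{EH06,BR09,Guettel13}), and we use it too. It gives bounds on the negative real axis if the matrix is symmetric and negative semidefinite. But $A$ is in general not symmetric, and its field-of-values reaches into the right half-plane. Liu and Schweitzer~\cite{LS26} study a related difficulty for polynomial Krylov methods with augmented matrices, and obtain bounds on a complex set by a change of the inner product.

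Grimm and Liang overcome the lack of symmetry in coordinates. They derive a formula for the resolvent of $A$, compare two Arnoldi processes step by step, determine the block structure of $S_m$ and exponentiate it. After five lemmas and a representation theorem, they invoke the exactness property for a second, symmetric Krylov problem. We know of no other proof of their bound.

Our proof needs none of these computations, and it quotes no exactness theorem. We observe that $e^{tA}\vec{b}$ and $\vec{f}_m$ are both of the form $e^{tQA}\vec{b}$ with an orthogonal projector $Q$. One estimate, valid for all projectors between these two, puts both vectors into a common ball of radius $tE_m(\gamma)\|A\vec{b}\|$. Only the exponential series and the spectral theorem for symmetric matrices are used.

Several ingredients are not new. The use of $\varphi_1$ and of the symmetry on the unknown pixels is taken from~\cite{GL}, and the splitting \eqref{split} below is contained, in terms of bases, in \cite[Lemma~3]{GL}. Writing Krylov approximations with projectors is common for operator functions (cf.~\cite{Guettel10,Grimm12}), and it is known that exactness survives an enlargement of the subspace (e.g.~\cite{CS24}). Our contribution is the short route that results from reading the Krylov projection as a change of the mask.

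Section~\ref{sec:disc} collects the properties of the discretisation that we need. The error bound is proved in Section~\ref{sec:decoding}. Two supplements follow, on which this proof does not depend. In Section~\ref{sec:impl}, we check that the short recurrence of~\cite{GL} delivers a basis as required in \eqref{kryapprox}. In Section~\ref{sec:large}, we bound the gradient of the error independently of $t$. Section~\ref{sec:conclusion} sums up.

\section{Discretisation}\label{sec:disc}

We write a picture with $n$ pixels as a vector $\vec{y}\in\mathbb{R}^n$. The discrete gradient $D$ has one row for each pair $\{i,k\}$ of horizontally or vertically adjacent pixels. This row maps $\vec{y}$ to $(y_i-y_k)/h$, where $h$ is the grid constant in that direction. Then $-D^TD$ is the five-point Laplacian with homogeneous Neumann boundary conditions. The mask is described by the diagonal matrix $P$ with entry $0$ at the stored pixels and $1$ at the others, and the matrix in \eqref{ode} is
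\begin{equation}\label{AD}
  A=-PD^TD.
\end{equation}
Thus $P$ is an orthogonal projector and, since $PAP=-(DP)^T(DP)$,
\begin{equation}\label{hyp}
  PA=A, \qquad P\vec{b}=\vec{0}, \qquad PAP \text{ is symmetric and negative semidefinite.}
\end{equation}
Sections~\ref{sec:decoding} and~\ref{sec:impl} use nothing else about the problem.

In~\cite{GL}, the projector is written as $P=R^TR$, where $R$ deletes the stored pixels, and the bound is stated with $\bsym=RA\vec{b}$. This makes no difference, because $\|\bsym\|^2=(A\vec{b})^TPA\vec{b}=\|A\vec{b}\|^2$.

The space \eqref{space} is well defined for all $t,\gamma>0$. Indeed, if $\gamma\vec{v}=tA\vec{v}$, then $\vec{v}=P\vec{v}$ and $\gamma\|\vec{v}\|^2=t\vec{v}^TPAP\vec{v}\leq 0$, so $\vec{v}=\vec{0}$.

\section{Decoding as a change of mask}\label{sec:decoding}

Let $P$ be an orthogonal projector, and let $A$ and $\vec{b}\neq\vec{0}$ satisfy \eqref{hyp}. Fix $t>0$, $\gamma>0$ and $m\geq2$, and put
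\[
  \vec{u}_j=(\gamma I-tA)^{-j}\vec{b}, \qquad
  \vec{x}_j=A\vec{u}_j=(\gamma I-tA)^{-j}A\vec{b}, \qquad
  \mathcal{X}=\spn\{\vec{x}_0,\ldots,\vec{x}_{m-2}\}.
\]
Since $PA=A$, we have $\mathcal{X}\subseteq\ran P$. Let $Q_m$ be the orthogonal projector onto $\mathcal{X}$. The exact solution is $e^{tPA}\vec{b}$, and the first lemma says that the Krylov method merely puts $Q_m$ in the place of $P$.

\begin{lemma}\label{mask}
The approximation \eqref{kryapprox} is $\vec{f}_m=e^{tQ_mA}\vec{b}$.
\end{lemma}

\begin{proof}
From $\vec{u}_0=\vec{b}$, $\vec{x}_0=A\vec{b}$ and $t\vec{x}_j=\gamma\vec{u}_j-\vec{u}_{j-1}$ for $j\geq1$, we get
\begin{equation}\label{split}
  \mathcal{E}_m=\spn\{\vec{b}\}+\mathcal{X}.
\end{equation}
As $\vec{b}^TA=\vec{b}^TPA=\vec{0}^T$, this sum is orthogonal, and
\[
  V_mS_m=V_mV_m^TAV_m=\Bigl(\frac{\vec{b}\vec{b}^T}{\|\vec{b}\|^2}+Q_m\Bigr)AV_m=Q_mAV_m.
\]
Hence $V_me^{tS_m}=e^{tQ_mA}V_m$. Apply this to $\|\vec{b}\|\vec{e}_1$.
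\end{proof}

Let $\mathcal{R}_{m-1}$ be the space of functions $p(z)/(\gamma-z)^{m-2}$ with a polynomial $p$ of degree at most $m-2$. Expanding $p$ in powers of $\gamma-z$ shows that these are the functions
\begin{equation}\label{r}
  r(z)=\sum_{j=0}^{m-2}c_j(\gamma-z)^{-j}.
\end{equation}
With the supremum norm on $(-\infty,0]$, we set
\begin{equation}\label{Em}
  E_m(\gamma)=\min_{r\in\mathcal{R}_{m-1}}\|\varphi_1-r\|_{(-\infty,0]},
  \qquad \varphi_1(z)=\sum_{k=0}^\infty\frac{z^k}{(k+1)!}.
\end{equation}
The second lemma compares $e^{tQA}\vec{b}$ with a vector that does not depend on $Q$.

\begin{lemma}\label{ball}
Let $r$ be as in \eqref{r} and $\vec{w}=\vec{b}+t\sum_{j=0}^{m-2}c_j\vec{x}_j$. Every orthogonal projector $Q$ with $\mathcal{X}\subseteq\ran Q\subseteq\ran P$ satisfies
\[
  \|e^{tQA}\vec{b}-\vec{w}\|\leq t\,\|\varphi_1-r\|_{(-\infty,0]}\,\|A\vec{b}\|.
\]
\end{lemma}

\begin{proof}
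The matrix $M=QAQ=Q(PAP)Q$ is symmetric and negative semidefinite. Since $Q$ fixes $\vec{x}_0,\ldots,\vec{x}_{m-2}$, we have, for $k\geq0$ and $1\leq j\leq m-2$,
\[
  (QA)^{k+1}\vec{b}=M^kQA\vec{b}=M^k\vec{x}_0,
  \qquad
  (\gamma I-tM)\vec{x}_j=Q(\gamma I-tA)\vec{x}_j=\vec{x}_{j-1}.
\]
The first identity gives $e^{tQA}\vec{b}=\vec{b}+t\varphi_1(tM)\vec{x}_0$. The second gives $\vec{x}_j=(\gamma I-tM)^{-j}\vec{x}_0$, and so $\vec{w}=\vec{b}+t\,r(tM)\vec{x}_0$. Therefore
\[
  e^{tQA}\vec{b}-\vec{w}=t\,(\varphi_1-r)(tM)\,A\vec{b},
\]
and the spectral theorem for $tM$ yields the claim.
\end{proof}

The bound of Grimm and Liang now follows from the triangle inequality.

\begin{theorem}[{\cite[Theorem~2]{GL}}]\label{error}
Let $A\in\mathbb{R}^{n\times n}$ and $\vec{b}\neq\vec{0}$ satisfy \eqref{hyp} with an orthogonal projector $P$, as the discretised heat equation does for every mask. For all $t>0$, $\gamma>0$ and $m\geq2$, the approximation \eqref{kryapprox} in the space \eqref{space} satisfies
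\[
  \|e^{tA}\vec{b}-\vec{f}_m\|\leq 2tE_m(\gamma)\|A\vec{b}\|.
\]
\end{theorem}

\begin{proof}
Let $r$ attain the minimum in \eqref{Em}. Lemma~\ref{mask}, and Lemma~\ref{ball} with $Q=P$ and $Q=Q_m$, give
\[
  \|e^{tA}\vec{b}-\vec{f}_m\|
  \leq\|e^{tPA}\vec{b}-\vec{w}\|+\|\vec{w}-e^{tQ_mA}\vec{b}\|
  \leq 2tE_m(\gamma)\|A\vec{b}\|. \qedhere
\]
\end{proof}

In~\cite{GL}, the space \eqref{space} carries the index $m-1$ in the introduction and in the statement of Theorem~2, and the index $m$ where it is defined in Section~4. In each case it is the space spanned by the columns of $V_m$. Our proof does not require its dimension to be $m$, so it also covers the case that the vectors in \eqref{space} are linearly dependent.

\section{Implementation details}\label{sec:impl}

Theorem~\ref{error} holds for every orthonormal basis of $\mathcal{E}_m$ that begins with $\vec{b}/\|\vec{b}\|$. We check that, in exact arithmetic, the symmetric Arnoldi-like algorithm of~\cite{GL} computes such a basis. Put $G=(\gamma I-tA)^{-1}$. The algorithm starts with $\vec{v}_1=\vec{b}/\|\vec{b}\|$ and, since $\vec{b}^TA\vec{b}=0$, continues with $\vec{v}_2=A\vec{b}/\|A\vec{b}\|$. For $j\geq2$, it obtains $\vec{v}_{j+1}$ by orthonormalising $G\vec{v}_j$ against $\vec{v}_{j-1}$ and $\vec{v}_j$.

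On $\ran P$, the matrix $A$ agrees with $PAP$. So $G$ maps $\ran P$ into itself and is symmetric there. It follows that $\vec{v}_2,\vec{v}_3,\ldots$ and their images under $G$ lie in $\ran P$ and are orthogonal to $\vec{v}_1$. For $2\leq i\leq j-2$, we have $G\vec{v}_i\in\spn\{\vec{v}_2,\ldots,\vec{v}_{i+1}\}$ and thus, by induction on $j$,
\[
  \vec{v}_i^TG\vec{v}_j=(G\vec{v}_i)^T\vec{v}_j=0.
\]
This is the usual Lanczos argument, and it shows that no further orthogonalisation is needed. Since $\vec{x}_j=G^jA\vec{b}$, the vectors $\vec{v}_2,\ldots,\vec{v}_m$ are an orthonormal basis of $\mathcal{X}$. If the recurrence stops earlier at a zero vector, those already computed span $\mathcal{X}$. By \eqref{split}, adding $\vec{v}_1$ gives the required basis.

\section{The gradient of the error at large times}\label{sec:large}

The bound in Theorem~\ref{error} grows with $t$. The change of mask also gives a bound without this factor, if the error is measured by its discrete gradient. The proof moves $D$ through a matrix function, in the manner of \cite[Corollary~1.34]{Higham08}.

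\begin{theorem}\label{gradient}
Let $A=-PD^TD$ with a real matrix $D$ and an orthogonal projector $P$, and let $\vec{b}\neq\vec{0}$ satisfy $P\vec{b}=\vec{0}$. For all $t>0$, $\gamma>0$ and $m\geq2$, the approximation \eqref{kryapprox} in the space \eqref{space} satisfies
\[
  \|D(e^{tA}\vec{b}-\vec{f}_m)\|
  \leq 2\,\|D\vec{b}\|\min_{r\in\mathcal{R}_{m-1}}\|\exp-r\|_{(-\infty,0]}.
\]
\end{theorem}

\begin{proof}
Let $Q$ be $P$ or $Q_m$. The matrix $N=-DQD^T$ is symmetric and negative semidefinite, and $QP=Q$ gives $ND=DQA$. Hence $De^{tQA}\vec{b}=e^{tN}D\vec{b}$. For $1\leq j\leq m-2$, we have $QA\vec{u}_j=Q\vec{x}_j=A\vec{u}_j$, so
\[
  (\gamma I-tN)D\vec{u}_j=D(\gamma I-tA)\vec{u}_j=D\vec{u}_{j-1}.
\]
Thus $Dr(tA)\vec{b}=r(tN)D\vec{b}$ for all $r\in\mathcal{R}_{m-1}$, and
\[
  \|De^{tQA}\vec{b}-Dr(tA)\vec{b}\|
  =\|(\exp-r)(tN)D\vec{b}\|
  \leq\|\exp-r\|_{(-\infty,0]}\,\|D\vec{b}\|.
\]
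Add these estimates for $Q=P$ and $Q=Q_m$, and use Lemma~\ref{mask}.
\end{proof}

The space \eqref{space} still depends on $t$, through the pole $\gamma/t$. The minimum in Theorem~\ref{gradient} belongs to the scalar approximation problem studied by Andersson~\cite{And81}. For $k=m-2\to\infty$ and $\gamma=k/\sqrt2$, Xue and Zhang~\cite{XZ26} show that it is of order $k^{-1/2}(\sqrt2-1)^k$.

\section{Conclusion}\label{sec:conclusion}

In exact arithmetic, the extended Krylov decoder of Grimm and Liang solves the inpainting equation with the projector $Q_m$ in place of the mask $P$. Their error bound follows by applying one estimate to these two projectors, with no analysis of the basis or of the entries of $S_m$. Rounding errors and the effect of inexact multigrid solves are not covered by their theorem, and we have not treated them here.

\end{document}
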